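# The Curse of Dimensionality in Online Functional Principal Component Analysis: A Tight Trade-off Between Samples, Memory and Epochs

Claude

*Autonomous unpublished manuscript*

## Abstract

Online methods for functional principal component analysis store a few eigenfunctions on a $d$-dimensional domain instead of a covariance function on a $2d$-dimensional one. We determine the statistical price of this saving. Suppose that the covariance has Sobolev smoothness $\alpha$ and that the unknown joint density of two sampling locations has Hölder smoothness $\beta$. With $n$ sparsely observed subjects, $M$ bits of memory and $P$ epochs, the minimax risk for the leading eigenfunctions is, up to logarithmic factors,
$$
n^{-\frac{2\alpha}{2\alpha+d}}+M^{-\frac{2\alpha}{d}}+(nMP)^{-\frac{2(\alpha+\beta)}{2\alpha+3d}}.
$$
This holds for all $\beta\ge0$ when $\alpha\ge d$, and for $\beta=0$ when $\alpha>d/2$. Without design smoothness, the curse of dimensionality therefore cannot be removed. A one-pass method that matches the batch rate needs as much memory as the whole covariance tensor, and one that stores only the eigenfunctions needs as many subjects as covariance estimation. For $\alpha\ge d$, this obstruction disappears exactly when $\beta\ge\alpha d/(2\alpha+2d)$. The lower bound covers all algorithms and rests on a Fisher information inequality for multi-epoch streams.

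## 1 Introduction

Functional principal component analysis (FPCA) summarizes a random field by the leading eigenfunctions of its covariance operator, called the functional principal components (FPCs). If $p$ basis functions are needed to resolve one FPC, the covariance at the same resolution has about $p^2$ coefficients. On multidimensional domains, this difference can decide whether an analysis is feasible.

Nanshan, Zhang and Cao (2025) proposed an online method that updates only the spline coefficients of the leading FPCs. Their aim is to escape the curse of dimensionality by never forming the covariance tensor. They analyze convergence to a stationary point and leave statistical convergence to the true FPCs open. Their model does not require exactly low rank, or independence among the locations within a subject. Dependence is natural in their air quality example, where sites report on different schedules. We ask the question underlying their proposal: can an algorithm that stores only the FPCs estimate them as well as one that stores everything?

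Batch theory follows two routes. The first smooths the covariance and then diagonalizes it. Hall, Müller and Wang (2006) showed that undersmoothing yields one-dimensional rates for the eigenfunctions of a two-dimensional covariance. Yan and Yao (2026) established minimax rates for both objects under independent uniform locations. The second route fits a reduced-rank model directly, with rates given by Paul and Peng (2009) and He, Huang and He (2024). None of these analyses restricts memory.

Results that do restrict memory suggest an affirmative answer. Streaming PCA of fully observed random vectors needs memory only linear in the dimension (Mitliagkas, Caramanis and Jain, 2013; Hardt and Price, 2014). Under a smooth design, one-pass nonparametric regression needs only enough memory to describe the estimate (Quan and Lin, 2022). We show that the answer for sparse FPCA is negative in general.

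We make three contributions. First, we find the minimax risk as a joint function of sample size, memory and number of epochs. Let $p=\varepsilon^{-d/\alpha}$ be the number of coefficients needed for $L^2$ accuracy $\varepsilon$. If the design density is only bounded above and below, this accuracy is attainable if and only if
$$
n\gtrsim p/\varepsilon^2,\qquad M\gtrsim p,\qquad nMP\gtrsim p^3/\varepsilon^2,\tag{1}
$$
up to logarithms. The first two conditions are familiar, and the third is new.

Second, we give an algorithm attaining the whole trade-off. It needs no starting value, no rank assumption and only four moments. It also locates the exact design smoothness at which the third condition ceases to matter.

Third, we prove a Fisher information inequality for streams that contain hidden signs. The closest results concern uniformity testing, in one pass (Diakonikolas, Gouleakis, Kane and Rao, 2019) and in several passes (Li and Lyu, 2025). Following Dinur (2020) and Li and Lyu, we reduce the stream to two-party problems between blocks of time. In our problem the hidden signs are present under every hypothesis, and the parameter is high-dimensional. We bound the information in all its coordinates together, which produces the power $p^3$ in (1).

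Section 2 sets up the model. Sections 3 and 4 construct the algorithm, Section 5 states the results, and Section 6 concludes. The supplementary materials, which follow the conclusion, contain the proofs.

## 2 Online FPCA with Limited Memory

### 2.1 FPC and Sampling Model

Let $\mathcal T=[0,1]^d$. The stream consists of $n$ independent and identically distributed subjects. Subject $i$ supplies $m_i\ge2$ locations $t_{ij}\in\mathcal T$ and measurements
$$
y_{ij}=X_i(t_{ij})+\zeta_{ij}.
$$
The vector of locations, the centered field $X_i$ and the i.i.d. centered errors $\zeta_{ij}$ are mutually independent. Locations within a subject may be dependent.

Write $\gamma$ for the covariance function and $\Gamma$ for its operator on $L^2(\mathcal T)$, with eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$ and orthonormal eigenfunctions $\phi_r$. The targets are $\phi_1,\dots,\phi_R$, with $R$ fixed.

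Put $(s_i,t_i)=(t_{i1},t_{i2})$ and let $g$ be the unknown density of this pair. The product $Z_i=y_{i1}y_{i2}$ satisfies $\mathbb E(Z_i\mid s_i,t_i)=\gamma(s_i,t_i)$. For a kernel $u$, write $u[f]=\int u(\cdot,t)f(t)\,dt$. Unlabelled norms $\|\cdot\|$ are $L^2$ norms, and $|\cdot|$ is the Euclidean norm.

### 2.2 Online Algorithms

An *$(M,P)$-algorithm* reads the stream $P$ times in the same order. Between subjects it retains a state in $\{0,1\}^M$. The next state is any measurable function of the present state, the present subject, its position, the epoch and a random seed independent of the data. The estimates are functions of the final state and the seed. There is no charge for computation or for storing the seed.

For example, take the updates of Nanshan, Zhang and Cao with $p$ basis functions, $C$ tuning candidates and $O(\log n)$-bit arithmetic. They use $M=O(CpR\log n)$ bits.

## 3 Tiled Subspace Iteration

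The algorithm multiplies its current FPC estimates by $\Gamma$, learning and discarding the covariance one tile at a time. It uses the smoothness indices $\alpha,\beta$ and the bound $A$ of Section 5. Define
$$
a=\alpha/d,\qquad b=\beta/d,\qquad \beta_*=\frac{\alpha d}{2\alpha+2d}.
$$
In constructing the algorithm, we replace $\beta$ by $\min(\beta,\beta_*)$.

### 3.1 Local Fits and Sweeps

A *level* is a number $j\in\{1,2^d,4^d,\dots\}$. It divides $\mathcal T$ into $j$ equal cubes and $\mathcal T^2$ into $j^2$ *cells*. Let $D=\lceil\alpha\rceil$, and let $\mathcal V_j$ consist of the kernels that are polynomials of degree at most $D$ on each cell. Let $\Pi_j$ project $L^2(\mathcal T)$ onto the functions that are polynomials of degree at most $3D$ on each cube.

Fix a level $p$ and put $\varepsilon=p^{-a}$. Let $k\le p$ be the smallest level with $k^{a+b}\ge p^a$. For levels $j\le k$, set
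$$
N_j=\min\{p^{1+2a},\,k^{3+2a}/j^2\},\qquad N=N_k=k^{1+2a}.
$$

A *sample of size $N'$* will mean a Poisson$(N')$ number of subjects. Let $B_c$ be the vector of orthonormal polynomials of degree at most $D$ on a cell $c$, extended by zero. Given responses $Y_i$ in a sample of size $N$, the *local fit* on $c$ is
$$
\hat u_c=B_c^\top(\hat G_c^+)^{-1}\frac1N\sum_iB_c(s_i,t_i)Y_i,
\qquad
\hat G_c=\frac1N\sum_i(B_cB_c^\top)(s_i,t_i).\tag{2}
$$
Here $\hat G_c^+$ is obtained by raising all eigenvalues below $1/(2A)$ to that value. Put $\hat u=\sum_c\hat u_c$.

A *sweep* at level $j$ groups the cells into *tiles*, each as large as possible subject to its statistics fitting in $M/2$ bits. Each tile receives its own pair of an epoch and a slot of the stream. A slot contains up to three consecutive samples. While reading the slot, the algorithm computes the tile's contribution to the desired function and adds it to an accumulator. It then erases the tile's statistics.

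When $\beta=0$, we have $k=p$ and define $\operatorname{Multiply}(f)=\hat\gamma[f]$, where $\hat\gamma$ is the level-$p$ local fit of $Z$. This takes one sweep.

### 3.2 The Iteration

The outer loop is a noisy power method in the sense of Hardt and Price (2014).

**Algorithm 1.**

1. Choose a sufficiently large constant level $j_*$. Apply Multiply to an orthonormal basis of the range of $\Pi_{j_*}$, and symmetrize the resulting matrix estimate of $\Pi_{j_*}\Gamma\Pi_{j_*}$. Let $f_1,\dots,f_R$ be its leading eigenfunctions.
2. Repeat the following $\lceil C_0\log p\rceil$ times, where $C_0$ is a large constant.
   - Compute $h_r=\operatorname{Multiply}(f_r)$ for $r\le R$, and clip each $h_r$ pointwise to $[-A,A]$.
   - If the Gram matrix of the $h_r$ has an eigenvalue below $(2A)^{-2}$, go to step 3.
   - Otherwise, replace $(f_r)$ by the Gram–Schmidt orthonormalization of $(h_r)$.
3. Return $\hat\phi_r=f_r$ for $r\le R$.

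## 4 Multilevel Design Correction

Now let $\alpha\ge d$ and $0<\beta\le\beta_*$. We combine augmented inverse probability weighting (Robins, Rotnitzky and Zhao, 1994) with multilevel sampling (Giles, 2008). Fine corrections to the weight $1/g$ are expensive to store, but they are small and so need fewer subjects.

**Pilot.** Let $j_0$ be the largest level at most $\sqrt p$. Compute the level-$j_0$ local fit of $Z$. Project each cell's coefficient vector onto the ball of radius $C_1/j_0$, where $C_1$ is a large constant. Store the resulting bounded kernel $\tilde\gamma$.

**Weights.** From a sample of size $N$, form the level-$j$ density estimate
$$
\hat g_j=\sum_cB_c^\top\frac1N\sum_iB_c(s_i,t_i).
$$
Clip it to $[1/A,A]$, and let $\hat w_j$ be the orthogonal projection of its reciprocal onto $\mathcal V_j$. Write $j^-$ and $j^+$ for the neighboring levels. Put $\hat v_1=\hat w_1$ and $\hat v_j=\hat w_j-\hat w_{j^-}$ for $j>1$.

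**Weighted averages.** Let $p_j$ be the smallest level at least $\max(k,pj^{-b/a})$. Then $p_1=p$, $p_k=k$ and $p_j\asymp pj^{-b/a}$ for $j\le k$. Let $K_{p_j}$ be the kernel of $\Pi_{p_j}$. On a further sample of size $N'$, define
$$
\hat L_j(Y)=\frac1{N'}\sum_iY_i\,\hat v_j(s_i,t_i)\,f(t_i)\,K_{p_j}(\cdot,s_i).
$$
A kernel used as a response is evaluated at $(s_i,t_i)$.

Let $\hat\gamma^\circ$ be the level-$k$ local fit of $Z-\tilde\gamma$. We set
$$
\operatorname{Multiply}(f)=\tilde\gamma[f]+\sum_{j\le k}\hat L_j(Z-\tilde\gamma)
+\Big\{\hat\gamma^\circ[f]-\sum_{j\le k}\hat L_j(\hat\gamma^\circ)\Big\},\tag{3}
$$
where the sums run over levels.

The $j$th term of the first sum uses its own level-$j$ sweep, with $N'=N_j$. The term in braces uses one level-$k$ sweep whose slots hold three samples of size $N$. These serve in turn to compute $\hat\gamma^\circ$, the weights and the averages. Each tile trains its own copy of the weights, on those cells of the required levels that contain its cells.

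## 5 Minimax Analysis

Fix $d$, $R$, $\alpha>d/2$ and $\beta\ge0$. Let $A$ be any constant that is sufficiently large in terms of these.

**Assumption 1.** $\sup_t\mathbb EX(t)^4+\mathbb E\zeta^4\le A$.

**Assumption 2.** $\|\gamma\|_{H^\alpha(\mathcal T^2)}\le A$.

**Assumption 3.** $1/A\le g\le A$. If $\beta>0$, then also $\|g\|_{C^\beta(\mathcal T^2)}\le A$.

**Assumption 4.** $\lambda_r-\lambda_{r+1}\ge1/A$ for $r\le R$.

Here $H^\alpha$ and $C^\beta$ are the Sobolev and Hölder spaces. Assumption 2 is the type of smoothness used by He, Huang and He (2024), under which the covariance is a genuinely $2d$-dimensional object. Define
$$
\mathcal R(n,M,P)=\inf\sup\ \mathbb E\sum_{r=1}^R\min_\pm\|\hat\phi_r\pm\phi_r\|^2.
$$
The infimum is over $(M,P)$-algorithms, and the supremum is over models satisfying Assumptions 1–4.

**Theorem 1.** *Suppose that $\alpha\ge d$ and $\beta\ge0$, or that $\alpha>d/2$ and $\beta=0$. Put*
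$$
\rho=n^{-\frac{2\alpha}{2\alpha+d}}+M^{-\frac{2\alpha}{d}}+(nMP)^{-\frac{2(\alpha+\beta)}{2\alpha+3d}}.
$$
*There is a constant $C=C(d,R,\alpha,\beta,A)$ such that, for all $n\ge3$ and $M,P\ge1$,*
$$
C^{-1}(\log n)^{-C}\rho\ \le\ \mathcal R(n,M,P)\ \le\ C(\log n)^C\rho.
$$
*The lower bound holds for all $\alpha>d/2$ and $\beta\ge0$. It holds even for Gaussian fields with standard normal errors and two locations per subject, each uniformly distributed on $\mathcal T$.*

The upper bound is proved for Algorithm 1 in Section S1, and the lower bound in Section S3. Comparing the three terms of $\rho$ gives the following.

**Corollary 1.** *Let $p_n=n^{d/(2\alpha+d)}$. The following statements hold up to logarithmic factors.*

1. *If $\beta=0$, the batch rate $n^{-2\alpha/(2\alpha+d)}$ is attainable if and only if $M\gtrsim p_n$ and $MP\gtrsim p_n^2$.*
2. *If $\beta=0$, one pass with the minimal memory $M\asymp\varepsilon^{-d/\alpha}$ can attain risk $\varepsilon^2$ if and only if $\varepsilon^2\gtrsim n^{-2\alpha/(2\alpha+2d)}$. This is the nonparametric rate in dimension $2d$.*
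3. *If $\alpha\ge d$, one pass with $p_n$ bits can attain the batch rate if and only if $\beta\ge\beta_*$.*

For example, let $d=\alpha=2$ and $\beta=0$. The batch rate is $n^{-2/3}$, and the FPCs can be stored to this accuracy in about $n^{1/3}$ bits. With that memory and a bounded number of epochs, the best possible rate is $n^{-8/15}$. Recovering the batch rate takes about $n^{2/3}$ bits. No choice of loss, penalty, step size or tuning rule changes this.

**Remark.** The obstruction comes from dependence between the locations. If $g$ is a product of two unknown densities, the third term of $\rho$ is absent even when $\beta=0$. See Section S1.5.

The lower bound hides the same random signs in the design and the covariance. To first order, a single subject then carries no information about the FPC. Information appears when two subjects from the same cell are compared, and $M$ bits can watch only about $M$ cells at once. The next theorem makes this precise.

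Consider finitely many cells $c$ with probabilities $\pi_c\le1/K$, where $K\ge2$. Independent uniform signs $z_c$ are drawn once and are not observed. Given the signs, an observation chooses a cell $c$ and then a mark $x$ with positive density $q_{c,z_c}(x;\vartheta_c)$. These densities are differentiable in quadratic mean in the real parameter $\vartheta_c$. Each $\vartheta_c$ is a smooth function of a vector $\theta$, with $|\nabla\vartheta_c|\le2$.

Observations arrive at the times of a unit-rate Poisson process on $[0,H)$, where $H\in[2n,4n)$ is a power of two. An algorithm reads the first $n$ of them, or all of them if there are fewer.

**Theorem 2.** *Fix $\theta$. Suppose that there are functions $\mu_c$, $W_c$ and $W^0_{c,z}$ such that, for $z=\pm1$,*
$$
0\le\mu_c\le q_{c,z},\qquad \partial_\vartheta q_{c,z}=zW_c\mu_c+W^0_{c,z}q_{c,z},\tag{4}
$$
*where $|W_c|\le\omega_1$, $\int W_c\mu_c=0$ and $\int(W^0_{c,z})^2q_{c,z}\le\omega_0^2$. Then the Fisher information matrix $\mathcal I(\theta)$ of the final state and seed of any $(M,P)$-algorithm satisfies*
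$$
\operatorname{tr}\mathcal I(\theta)\le C\Big\{\omega_1^2\Big(1+\frac nK\Big)P(M+\log n)\log^4K+n\omega_0^2\Big\},
$$
*where $C$ is an absolute constant.*

The proof is in Section S2. The bound does not depend on the dimension of $\theta$.

## 6 Conclusion

Under a rough dependent design, direct online estimation of the FPCs trades the memory cost of the covariance tensor for a cost in subjects or epochs. Theorem 1 gives the terms of this trade up to logarithms. Independent locations remove the cost, as does design smoothness $\beta_*$ when $\alpha\ge d$.

Our upper bound concerns Algorithm 1 with known class parameters. It does not establish a rate for Riemannian stochastic gradient descent. The least favorable covariances are close to rank $R$ but have higher rank, so the lower bound does not cover exactly rank-$R$ models. The sharp rate for $d/2<\alpha<d$ with $\beta>0$ is left open, as are growing numbers of measurements and reshuffling between epochs.

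## Supplementary Materials

The symbol $\lesssim$ hides constants depending only on $d,R,\alpha,\beta,A$. In Section S2 the constants are absolute.

## S1 Proof of the Upper Bound

We may assume that $p$ exceeds a large constant. Piecewise polynomial approximation in Sobolev spaces (Dupont and Scott, 1980) gives
$$
\operatorname{dist}(\gamma,\mathcal V_j)\lesssim j^{-a}.\tag{S1}
$$
We repeatedly use the following Poisson identity. For a Hilbert-valued function $F$ of one subject and a sample of size $N'$, the average $N'^{-1}\sum_iF_i$ has mean $\mathbb EF$ and total variance $\mathbb E\|F\|^2/N'$.

### S1.1 Resources

**Lemma S1.** *Let $\Lambda$ be a sufficiently large fixed power of $\log p$, and suppose that*
$$
M\ge\Lambda p,\qquad n\ge\Lambda p^{1+2a},\qquad nMP\ge\Lambda k^{3+2a}.\tag{S2}
$$
*Then Algorithm 1, with $O(\log p)$-bit numbers, can be run as an $(M,P)$-algorithm outside an event of probability $O(\varepsilon^2)$.*

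*Proof.* The pilot, the accumulators and the current functions require $O(p)$ numbers. Clipped and orthonormalized functions are represented by the unclipped functions that determine them. Each cell of a tile requires $O(\log p)$ numbers. A level-$j$ sweep therefore has $O(1+j^2\log^2p/M)$ tiles.

There are at most $J=O(\log^2p)$ sweeps. Give them consecutive disjoint stretches of $\lfloor n/J\rfloor$ subjects. If $P<2J$, run them all in one epoch. Otherwise, give each $\lfloor P/J\rfloor$ epochs of its own. In both cases a sweep can read its stretch at least $\max(1,P/(2J))$ times.

Reserve $\lceil2N_j\rceil$ subjects for each sample in a slot. A stretch then has at least a constant multiple of $n/(JN_j)$ slots. Since $N_j\le p^{1+2a}$ and $j^2N_j\le k^{3+2a}$, condition (S2) provides an epoch and slot for every tile. Some Poisson count exceeds its reservation with probability at most $p^{O(1)}e^{-N/3}\lesssim\varepsilon^2$. ∎

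The loss is bounded, so we may analyze the idealized run with unlimited reservations. Different sweeps use independent data. Within a sweep, two tiles either use different slots or use the same slot in different epochs. Restrictions of a Poisson sample to disjoint cells are independent. Hence, for each of the three positions in a slot, the subjects that fall in their assigned tiles together form a Poisson sample. The three positions are independent.

### S1.2 Local Fits

**Lemma S2.** *Let $Y$ have conditional mean $u(s,t)$ and uniformly bounded conditional second moment. If $N\ge j^2$, the level-$j$ fit satisfies*
$$
\|\mathbb E\hat u-u\|^2\lesssim\operatorname{dist}(u,\mathcal V_j)^2+e^{-c_0N/j^2},
\qquad
\mathbb E\|\hat u_c-\mathbb E\hat u_c\|^2\lesssim N^{-1},
$$
*for some constant $c_0>0$. The fits on distinct cells are independent.*

*Proof.* Let $u_c^*=B_c^\top\nu_c$ be the $g$-weighted projection of $u$ on $c$. Its error is at most $A$ times the best unweighted error. Also $|\nu_c|\lesssim1/j$ and $\sup|B_c|\lesssim j$. The fitted coefficient vector minus $\nu_c$ equals
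$$
(\hat G_c^+)^{-1}\xi+\{(\hat G_c^+)^{-1}\hat G_c-I\}\nu_c,
\qquad
\xi=\frac1N\sum_iB_c(s_i,t_i)\{Y_i-u_c^*(s_i,t_i)\}.
$$
The vector $\xi$ is centered. The Poisson identity gives
$$
\mathbb E|\xi|^2\lesssim N^{-1},\qquad
\mathbb E\big|\mathbb E(\xi\mid\text{locations})\big|^2\lesssim(j^2/N)\|u-u_c^*\|_{L^2(c)}^2.
$$
The matrix $(\hat G_c^+)^{-1}$ is bounded and depends only on the locations. These two bounds therefore control the second moment and the mean of the first term.

The second term has norm at most $|\nu_c|$. It vanishes unless $\lambda_{\min}(\hat G_c)<1/(2A)$. By Bernstein's inequality applied to each entry, this event has probability $O(e^{-c_0N/j^2})$. Thus $\mathbb E\|\hat u_c-u_c^*\|^2\lesssim1/N$, and summing the squared biases over cells completes the proof. ∎

For $j\le k$, the exponential term is $O(\varepsilon^2)$, since $N/j^2\ge k^{2a-1}$.

### S1.3 Multiplication

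**Lemma S3.** *If $f$ is fixed and $\|f\|_\infty\lesssim1$, then*
$$
\mathbb E\|\operatorname{Multiply}(f)-\Gamma f\|^2\lesssim\varepsilon^2\log^2p.
$$

*Proof.* A kernel $u$ supported on one level-$j$ cell satisfies
$$
\|u[f]\|^2\lesssim\|u\|^2/j.\tag{S3}
$$
If $\beta=0$, Lemma S2 and (S3) give squared bias $O(p^{-2a})$ and variance $O(p/N)=O(\varepsilon^2)$.

Now let $a\ge1$ and $0<b\le a/(2a+2)$. Then $2b+b/a<1$ and $p\le k^{1+b/a}$. It follows that
$$
p/N\le\varepsilon,\qquad pk^2/N^2\le\varepsilon^2,\qquad j^2/N\le j^{-2b}\quad(j\le k).\tag{S4}
$$

*Step 1: the pilot and the weights.* Put $\gamma^\circ=\gamma-\tilde\gamma$. The ball used in the pilot contains $\nu_c$, so projecting onto it does not increase the distance to $\nu_c$. Lemma S2 and its proof yield
$$
\mathbb E\|\gamma^\circ\|^2\lesssim p^{-a}+p/N\lesssim\varepsilon,
\qquad
\mathbb E\|\hat\gamma^\circ\|^2\lesssim\varepsilon+k^2/N.\tag{S5}
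$$

On each cell, $\sup|\mathbb E\hat g_j-g|\lesssim j^{-b}$ and $\mathbb E\sup|\hat g_j-\mathbb E\hat g_j|^2\lesssim j^2/N$. The map from $\hat g_j$ to $\hat w_j$ is Lipschitz in the supremum norm on the cell, and $1/g\in C^\beta$. Write $w_j=\mathbb E\hat w_j\in\mathcal V_j$, $v_j=\mathbb E\hat v_j$ and $e_j=1-w_jg$. Pointwise,
$$
|e_j|\lesssim j^{-b},\qquad \mathbb E\hat v_j^2\lesssim j^{-2b},\qquad \operatorname{Var}\hat v_j\lesssim j^2/N.\tag{S6}
$$

Interpret $\hat v_j(s,t)$ as the copy used by the tile containing $(s,t)$. This does not change its pointwise law. Its restrictions to distinct level-$j^-$ cells remain independent, because they use training subjects from disjoint cells. For $j=1$ there is only one cell.

*Step 2: the weighted averages.* Suppose that $Y$ has conditional mean $u$. Then $\hat L_j(Y)$ has mean
$$
L_ju=\Pi_{p_j}\big((uv_jg)[f]\big).
$$
Condition first on the weights. The Poisson identity bounds the conditional variance. Independence across cells, (S3) and (S6) bound the variance of the conditional mean. Together they give
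$$
\mathbb E\|\hat L_j(Y)-L_ju\|^2\lesssim
\frac{p_jj^{-2b}}{N'}\iint\mathbb E(Y^2\mid s,t)\,ds\,dt+\frac jN\|u\|^2.\tag{S7}
$$

Take $Y=Z-\tilde\gamma$, conditionally on the pilot. The second term has expectation $O(\varepsilon^2)$ by (S4) and (S5). Since $2-2b-b/a>0$, the first is at most a constant times
$$
\varepsilon^2+\frac{p\,j^{2-2b-b/a}}{k^{3+2a}}\le\varepsilon^2+k^{-2a-2b}\le2\varepsilon^2.
$$

Next take $Y=\hat\gamma^\circ$, conditionally on this kernel. Then (S7) is $O((p/N)\|\hat\gamma^\circ\|^2)$. By (S4) and (S5), this also has expectation $O(\varepsilon^2)$.

There are $O(\log p)$ levels. Thus, up to mean squared error $O(\varepsilon^2\log^2p)$, expression (3) equals
$$
\Pi_p\Gamma f-\mathcal D(\gamma^\circ-\hat\gamma^\circ),
\qquad
\mathcal Du=\Pi_p(u[f])-\sum_{j\le k}L_ju.
$$
By (S1), $\|\Pi_p\Gamma f-\Gamma f\|\lesssim\varepsilon$.

*Step 3: the remaining error.* Summation by parts gives
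$$
\mathcal Du=\Pi_k\big((ue_k)[f]\big)+\sum_{j<k}(\Pi_{p_j}-\Pi_{p_{j^+}})\big((ue_j)[f]\big).\tag{S8}
$$
The first term has norm $O(k^{-b}\|u\|)$. For the $j$th summand, put $q=p_{j^+}\ge k$. Let $u_q$ be the projection of $u$ onto $\mathcal V_q$, and let $g_q\in\mathcal V_q$ be a piecewise Taylor approximation with $\|g-g_q\|_\infty\lesssim q^{-b}$. Then
$$
ue_j=(u-u_q)e_j+u_qw_j(g_q-g)+u_q(1-w_jg_q).
$$
The last kernel has degree at most $3D$ on each level-$q$ cell. It maps $f$ into the range of $\Pi_q$, so it contributes nothing. The summand therefore has norm at most a constant times
$$
j^{-b}\operatorname{dist}(u,\mathcal V_q)+k^{-b}\|u\|.\tag{S9}
$$

Condition on the pilot and let $\bar\gamma^\circ$ be the mean of $\hat\gamma^\circ$. For $u=\gamma^\circ-\bar\gamma^\circ$, Lemma S2 gives $\|u\|\lesssim k^{-a}$. Since $\tilde\gamma+\bar\gamma^\circ\in\mathcal V_k$,
$$
\operatorname{dist}(u,\mathcal V_q)=\operatorname{dist}(\gamma,\mathcal V_q)\lesssim q^{-a}\lesssim\varepsilon j^b.
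$$
Hence $\|\mathcal Du\|\lesssim\varepsilon\log p$.

Finally, $\hat\gamma^\circ-\bar\gamma^\circ$ is a sum of $k^2$ independent centered kernels $u_c\in\mathcal V_k$, each supported on one cell. For these kernels the first term of (S9) vanishes, and (S3) improves the other bounds by a factor $k^{-1/2}$. Therefore
$$
\mathbb E\Big\|\sum_c\mathcal Du_c\Big\|^2\lesssim k^2\cdot\frac{k^{-1-2b}\log^2p}{N}\le\varepsilon^2\log^2p.
$$
This proves the lemma. ∎

**Finite precision.** Clip $Z$ to $[-p^a,p^a]$. Its conditional mean changes uniformly by $O(\varepsilon)$. The proof above used only bounded conditional second moments and (S1) for $j\le p$, and both properties persist.

A call to Multiply now has a bounded number of dependent stages. Each consists of sums of $p^{O(1)}$ terms of size $p^{O(1)}$, followed by maps with Lipschitz constants $p^{O(1)}$ on the relevant ranges. For the matrix inverse, this follows from the eigenvalue floor in (2). Rounding all stored numbers to $O(\log p)$ bits thus changes the output by at most $\varepsilon$, and Lemma S3 remains valid.

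### S1.4 Subspace Iteration

The stopping rule ensures that all inputs to Multiply are uniformly bounded. Clipping cannot increase the error, since $\|\Gamma f\|_\infty\le A$ when $\|f\|=1$. Let $e$ be the largest $L^2$ error over the $O(\log p)$ calls. Applying Lemma S3 conditionally to each call gives $\mathbb Ee^2\lesssim\varepsilon^2\log^3p$.

Work on the event $e\le c_1$, where $c_1$ is a small constant. Let $T_r$ be the tangent of the largest principal angle between $\operatorname{span}(f_1,\dots,f_r)$ and $\operatorname{span}(\phi_1,\dots,\phi_r)$. The initial operator estimate is within $O(j_*^{-a}+e)$ of $\Gamma$. The Davis–Kahan theorem and Assumption 4 therefore give $T_r\le1$ for all $r\le R$ at the start.

When $T_r\le1$, a unit vector in the current span has a component of norm at least $1/\sqrt2$ in the true span. Its image is computed with error at most $\sqrt R\,e$. Hence the stopping rule is not triggered, and
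$$
T_r^{\rm new}\le\frac{\lambda_{r+1}T_r+\sqrt{2R}\,e}{\lambda_r-\sqrt{2R}\,e}\le(1-c_2)T_r+Ce\le1
$$
for a constant $c_2>0$. After $\lceil C_0\log p\rceil$ steps, $T_r\lesssim\varepsilon+e$ for every $r\le R$. Subtracting the projections onto successive spans gives $\min_\pm\|\hat\phi_r\pm\phi_r\|\lesssim\varepsilon+e$.

The complementary event has probability at most $\mathbb Ee^2/c_1^2$. The risk is therefore $O(\varepsilon^2\log^3p)$.

Suppose that $\beta\le\beta_*$. Choose the largest level $p$ with $p^{-2a}\ge(\log n)^{C'}\rho$. If $C'$ is large, then (S2) holds and the upper bound follows. If no sufficiently large such level exists, the bound is trivial.

At $\beta=\beta_*$, the third term of $\rho$ is $(nMP)^{-a/(a+1)}$. Put $x=\min(M,n^{1/(2a+1)})$. Since $nM\ge x^{2a+2}$, this term is at most $x^{-2a}$, the larger of the first two terms. The algorithm for $\beta_*$ therefore proves the upper bound for every $\beta\ge\beta_*$. ∎

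### S1.5 Independent Locations

Suppose that $g(s,t)=g_1(s)g_2(t)$. Use products of polynomials of degree at most $D$ in $s$ and in $t$, at level $p$. The population Gram matrix of each cell is then the Kronecker product of two marginal Gram matrices.

Estimate and store these $2p$ factors from a sample of size $N=p^{1+2a}$, flooring their eigenvalues as in (2). Each has mean squared error $O(p/N)$. Use their Kronecker products in (2) on a second sample. The function $\hat\gamma[f]$ is now a sum over subjects and can be accumulated without tiles.

Its conditional variance is $O(p/N)$. Its conditional mean is within mean square $O(p/N)$ of $\gamma^*[f]$, where $\gamma^*$ is the $g$-weighted projection of $\gamma$. Lemma S3 thus holds using only the first two conditions of (S2). Section S1.4 then proves the Remark.

## S2 Proof of Theorem 2

### S2.1 A Two-Party Inequality

The following lemma is a second-moment counterpart of the bounds for correlation estimation of Hadar, Liu, Polyanskiy and Shayevitz (2019) and, in the sparse case, Liu (2021). Its second step is related to the Hellinger arguments of Jayram (2009). We give a direct proof of the vector form that we need.

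**Lemma S4.** *Let $X_1,\dots,X_m,Y_1,\dots,Y_m$ be independent. Let $\Omega=\Omega(X,Y)$ take at most $e^B$ values, and suppose that each of its level sets is a product of a set of $X$ values and a set of $Y$ values. Let $U_c=U_c(X_c)$ and $V_c=V_c(Y_c)$ be centered and bounded by one in absolute value, with $\mathbb E|U_c|,\mathbb E|V_c|\le\eta$. For fixed vectors $|\mathbf h_c|\le1$, put $S=\sum_c\mathbf h_cU_cV_c$. Then*
$$
\mathbb E\big|\mathbb E(S\mid Y,\Omega)\big|^2\le28\eta B.
$$

*Proof. Step 1: reduction to single coordinates.* Given $\Omega$, the vectors $X$ and $Y$ are independent. Reveal their coordinates in opposite orders, setting
$$
\bar U_c=\mathbb E(U_c\mid\Omega,X_{<c}),\qquad
\bar V_c=\mathbb E(V_c\mid\Omega,Y_{>c}).
$$
Put $D_c=(U_c-\bar U_c)(V_c-\bar V_c)$ and $D=\sum_c\mathbf h_cD_c$. Then $\mathbb E(D\mid Y,\Omega)=0$, and the $D_c$ are orthogonal. Moreover,
$$
\mathbb E(U_{c'}V_{c'}D_c\mid\Omega)
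=\mathbb E\{U_{c'}(U_c-\bar U_c)\mid\Omega\}\ \mathbb E\{V_{c'}(V_c-\bar V_c)\mid\Omega\}.
$$
The first factor vanishes if $c'<c$, and the second vanishes if $c'>c$. If $c'=c$, the product is $\mathbb E(D_c^2\mid\Omega)$. Thus $\mathbb E\langle S,D\rangle=\mathbb E|D|^2$, and
$$
\mathbb E|\mathbb E(S\mid Y,\Omega)|^2\le\mathbb E|S-D|^2
=\sum_c|\mathbf h_c|^2\big(\mathbb EU_c^2V_c^2-\mathbb ED_c^2\big).
$$
Given $(\Omega,X_{<c},Y_{>c})$, the variables $U_c$ and $V_c$ are independent with means $\bar U_c$ and $\bar V_c$. Therefore
$$
\mathbb E|\mathbb E(S\mid Y,\Omega)|^2\le\sum_c\big(\mathbb E\bar U_c^2V_c^2+\mathbb EU_c^2\bar V_c^2\big).\tag{S10}
$$

*Step 2: one coordinate.* Fix $c$ and condition on $(X_{<c},Y_{>c})$. Let $F(x)$ and $G(y)$ be the densities of $X_c$ and $Y_c$ given $\Omega$, relative to their original laws. Write $\mathbb E_x,\mathbb E_y$ for integration under those original laws, and $\mathbb E_\Omega$ for averaging over $\Omega$.

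By conditional independence, $F(x)G(y)$ is the joint density given $\Omega$. Hence, for almost all $(x,y)$,
$$
\mathbb E_\Omega F=\mathbb E_\Omega G=\mathbb E_\Omega FG=1,
\qquad\text{so}\qquad \mathbb E_\Omega(F-1)(G-1)=0.
$$

The negative part of $(F-1)(G-1)$ is at most $3\{(\sqrt F-1)^2+(\sqrt G-1)^2\}$. To check this, suppose by symmetry that $G<1<F$. If $F\le4$, then $(F-1)(1-G)\le6(\sqrt F-1)(1-\sqrt G)$. If $F>4$, then $F-1\le3(\sqrt F-1)^2$.

Also $(\sqrt F-1)^2\le\Psi(F)$, where $\Psi(F)=F\log F-F+1$. It follows that
$$
\mathbb E_\Omega|F-1||G-1|\le6\,\mathbb E_\Omega\{\Psi(F)+\Psi(G)\}.\tag{S11}
$$

Let $I_c=\mathbb E_x\mathbb E_\Omega\Psi(F)$ and $J_c=\mathbb E_y\mathbb E_\Omega\Psi(G)$. Under the present conditioning, these are the mutual informations of $\Omega$ with $X_c$ and with $Y_c$. Since $\bar U_c=\mathbb E_x\{(F-1)U_c\}$, Pinsker's inequality gives $\mathbb E_\Omega\bar U_c^2\le2I_c$. Using $\bar U_c^2\le|\bar U_c|$ and (S11), we obtain
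$$
\begin{aligned}
\mathbb E\bar U_c^2V_c^2
&=\mathbb E_\Omega\big[\bar U_c^2\,\mathbb E_y(GV_c^2)\big]\\
&\le\eta\,\mathbb E_\Omega\bar U_c^2+\mathbb E_x\mathbb E_y\big[|U_c||V_c|\,\mathbb E_\Omega|F-1||G-1|\big]\\
&\le2\eta I_c+6\eta(I_c+J_c).
\end{aligned}
$$
By symmetry, the $c$th term of (S10) is at most $14\eta\,\mathbb E(I_c+J_c)$.

*Step 3: summation.* Independence and the chain rule give
$$
\sum_c\mathbb EI_c=\sum_cI(X_c;\Omega\mid X_{<c},Y_{>c})
\le\sum_cI(X_c;\Omega\mid X_{<c},Y)=I(X;\Omega\mid Y)\le B.
$$
The same bound holds for $\sum_c\mathbb EJ_c$. ∎

### S2.2 From Two Parties to the Stream

*Step 1: the score.* For the analysis only, label an observation $(c,x)$ *blind* with probability $\mu_c(x)/q_{c,z_c}(x)$, and *revealing* otherwise. The blind observations form a Poisson process that is independent of the signs and of the revealing observations. Revealing observations in cell $c$ have rate $\pi_c(1-\int\mu_c)$. Their arrival times are thus also independent of the signs.

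Put $\mathbf h_c=\nabla\vartheta_c$ and define
$$
S=\sum_{\text{blind }(c,x)}\mathbf h_cz_cW_c(x),\qquad
S^0=\sum_{\text{all }(c,x)}\mathbf h_cW^0_{c,z_c}(x).
$$
By (4), averaging $S+S^0$ over the labels gives the score of the signs and the unlabelled stream. Let $O$ be the final state together with the seed. The score of a statistic is the conditional expectation of the full score. Since $\int W^0_{c,z}q_{c,z}=0$,
$$
\operatorname{tr}\mathcal I(\theta)=\mathbb E|\mathbb E(S+S^0\mid O)|^2
\le2\,\mathbb E|\mathbb E(S\mid O)|^2+8H\omega_0^2.\tag{S12}
$$

*Step 2: a decomposition in time.* Let $L_*$ be the largest power of two at most $\min(K,H)$. Consider the dyadic subintervals $I$ of $[0,H)$ with lengths $1,2,\dots,L_*$. Call a cell *exposed in $I$* if it has a revealing observation in $I$.

Let $U_c^I$ be the sum of $W_c$ over the blind observations of $c$ in $I$. If $c$ is exposed in $I$, set $V_c^I=0$. Otherwise set
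$$
V_c^I=\begin{cases}
z_c\,\mathbf 1\{c\text{ is exposed in the dyadic sibling of }I\},&|I|<L_*,\\
z_c,&|I|=L_*.
\end{cases}
$$
Classify each blind observation by the shortest dyadic interval containing it in which its cell is exposed, if there is one. This gives
$$
S=\sum_{|I|=1}\sum_c\mathbf h_cz_cU_c^I\,\mathbf 1\{c\text{ exposed in }I\}
+\sum_I\sum_c\mathbf h_cU_c^IV_c^I.\tag{S13}
$$

Let $\mathcal H$ be generated by the seed, the signs and all revealing observations. For intervals of one length, the $U_c^I$ are independent and centered given $\mathcal H$. A cell is exposed in a unit interval with probability at most $1/K$. The first sum in (S13) therefore has second moment at most $4\omega_1^2H/K$.

Put $m_0=\lceil\log_2K\rceil+1$. Let $\tilde U_c^I$ equal $U_c^I$ if that sum has at most $m_0$ terms, and zero otherwise. It is still centered. A Poisson variable $\nu$ with mean at most one satisfies $\mathbb E(\nu\mathbf 1\{\nu>m_0\})\le\mathbb E\nu/m_0!\le\mathbb E\nu/K$. Thus, at each length, truncation changes (S13) by a term with second moment at most $4\omega_1^2H/K$.

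It remains to control the sums $T_I=\sum_c\mathbf h_c\tilde U_c^IV_c^I$.

*Step 3: one interval.* Append to the algorithm's state the number of observations read in the present epoch, capped at $n$. Let $\Omega_I$ record these extended states at both ends of $I$ in every epoch. It takes at most $e^B$ values, where
$$
B=2P\{M\log2+\log(n+1)\}.
$$

Let $\mathcal A_I$ consist of the seed, the revealing observations in $I$, and the signs of the cells exposed in $I$. Condition on $\mathcal A_I$. Let $X_c$ be the blind observations of $c$ in $I$. Let $Y_c$ consist of $z_c$ and the labelled observations of $c$ outside $I$. Observations include their arrival times.

These variables are conditionally independent. The sign of a cell not exposed in $I$ is still uniform, and is independent of that cell's exposure in the sibling. Hence $V_c^I$ is a centered function of $Y_c$.

The level sets of $\Omega_I$ are products. Indeed, a given value occurs exactly when $X$ carries each recorded entry state to the corresponding exit state, and $Y$ carries the initial state and each exit state to the next entry state.

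Put $\eta_I=|I|/K$ if $|I|<L_*$, and $\eta_I=1$ otherwise. Each of $\tilde U_c^I$ and $V_c^I$ is nonzero with conditional probability at most $\eta_I$. Apply Lemma S4 to $\tilde U_c^I/(m_0\omega_1)$, $V_c^I$ and $\mathbf h_c/2$. This yields
$$
\mathbb E|\mathbb E(T_I\mid\mathcal A_I,Y,\Omega_I)|^2\le112\,m_0^2\omega_1^2\eta_IB.\tag{S14}
$$

*Step 4: all intervals.* Fix a length $L$ and let $\Omega^L=(\Omega_I)_{|I|=L}$. Given $\mathcal H$, a value of $\Omega^L$ imposes a separate condition on the blind observations in each interval. These observations therefore remain independent across intervals given $(\mathcal H,\Omega^L)$.

The pair $(\mathcal A_I,Y)$ contains exactly $\mathcal H$ and the blind observations outside $I$. Together with $\Omega_I$, it determines $\Omega^L$. The conditional independence just noted then gives
$$
\bar T_I:=\mathbb E(T_I\mid\mathcal H,\Omega^L)=\mathbb E(T_I\mid\mathcal A_I,Y,\Omega_I).
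$$
It also gives $\mathbb E\langle\bar T_I,\bar T_{I'}\rangle=\mathbb E\langle T_I,T_{I'}\rangle=0$ for distinct intervals of length $L$.

Since $(\mathcal H,\Omega^L)$ determines $O$, (S14) implies
$$
\mathbb E\Big|\mathbb E\Big(\sum_{|I|=L}T_I\,\Big|\,O\Big)\Big|^2
\le\sum_{|I|=L}\mathbb E|\bar T_I|^2
\lesssim m_0^2\omega_1^2B\,(1+H/K).
$$
Sum over the $O(\log K)$ lengths by the triangle inequality in $L^2$, add the terms bounded in Step 2, and use (S12). ∎

## S3 Proof of the Lower Bound

Perturbing a design and a regression function by common random signs is a device of Robins, Tchetgen Tchetgen, Li and van der Vaart (2009). Here the regression function must also be positive semidefinite, and its leading eigenfunction must encode many parameters.

### S3.1 The Models

In this section, $k$ is a $d$th power of an integer and exceeds a large constant $k_0$. Divide $\mathcal T$ into equal cubes $Q_1,\dots,Q_k$. Fix $\psi\in C_c^\infty((0,1)^d)$ with
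$$
|\psi|\le1,\qquad \int\psi=0,\qquad c_3=\int\psi^3\ne0,
$$
and put $c_2=\int\psi^2$. Let $\psi_u$ be the copy of $\psi$ on $Q_u$ with unchanged height, and write $\chi_{uv}(s,t)=\psi_u(s)\psi_v(t)$.

Let $\varphi_1=1$, and let $\varphi_2,\dots,\varphi_R$ extend it to a fixed smooth orthonormal family. Let $\Gamma_0$ have kernel $\gamma_0=\sum_{r\le R}(R+1-r)\varphi_r\otimes\varphi_r$.

Take $\delta=k^{-a}$, $0<\kappa\le1/2$ and $\theta\in[1/2,1]^k$. Let $z$ be a symmetric $k\times k$ matrix with zero diagonal. Define $\gamma=\gamma_0+\Delta$ and $g$ by
$$
\begin{aligned}
\Delta&=\delta\sum_{u\ne v}\theta_u\theta_v(\kappa\chi_{uv}^2-z_{uv}\chi_{uv})
+\delta\sum_u(\kappa\chi_{uu}^2+3\sqrt k\,\chi_{uu}),\\
g&=1+\kappa\sum_{u\ne v}z_{uv}\chi_{uv}.
\end{aligned}\tag{S15}
$$
The field is Gaussian, the errors are standard normal, and $m_i=2$. We use two families.

- In the *plain family*, $z=0$ and $\kappa=1/2$.
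- In the *signed family*, the $z_{uv}$ for $u<v$ are independent uniform signs, and $\kappa=k^{-b}/2$.

Call $z$ *admissible* if $\|z\|_{\rm op}\le3\sqrt k$. A random symmetric sign matrix satisfies $\|z\|_{\rm op}/\sqrt k\to2$ in probability (Füredi and Komlós, 1981). Thus $z$ is admissible with probability tending to one.

For admissible $z$, the kernel $\Delta$ is positive semidefinite. Indeed, with $\Theta=\operatorname{Diag}(\theta)$, it is the sum of two quadratic forms in the functions $(\psi_u^2)$ and $(\psi_u)$, with matrices
$$
\delta\kappa(\theta\theta^\top+I-\Theta^2)\succeq0,\qquad
\delta(3\sqrt k\,I-\Theta z\Theta)\succeq0.
$$

The bumps in $\Delta$ lie in cells of volume $k^{-2}$, with two bumps per cell. Their squared coefficients sum to $O(\delta^2k^2)$. Therefore $\|\Delta\|_{H^\ell}\lesssim\delta k^{\ell/d}$ for integers $0\le\ell\le\lceil\alpha\rceil$, and interpolation gives $\|\Delta\|_{H^\alpha}\lesssim1$.

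Also $\|\Delta\|_{\rm op}\lesssim\delta$ and $\|\Delta\|_\infty\lesssim\delta\sqrt k\le1$. The density $g$ lies in $[1/2,3/2]$, has uniform marginals, and has bounded $C^\beta$ norm. Assumptions 1–4 thus hold for admissible $z$.

### S3.2 Recovering the Parameter from the First FPC

Give the $\theta_u$ independent priors with density $4\cos^2\{2\pi(x-3/4)\}$ on $[1/2,1]$, independently of $z$. This density has mean $3/4$, finite Fisher information $I_0$ and finite differential entropy $h_0$.

**Lemma S5.** *In either family, there is a map from $\hat\phi_1$ to $\hat\theta\in[1/2,1]^k$, not depending on $(\theta,z)$, such that for admissible $z$,*
$$
\frac{|\hat\theta-\theta|^2}{k}\lesssim
\frac{\min_\pm\|\hat\phi_1\pm\phi_1\|^2}{(\delta\kappa)^2}+\delta^2+k^{-2}+(\bar\theta-3/4)^2,
$$
*where $\bar\theta=k^{-1}\sum_u\theta_u$.*

*Proof.* Since $\int\psi_u=0$,
$$
\Delta[1]=\delta\kappa c_2\sum_u\{\theta_u\bar\theta+O(1/k)\}\psi_u^2.
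$$
In particular, $\|(\Gamma-R)1\|=\|\Delta[1]\|\lesssim\delta\kappa$. All eigenvalues other than $\lambda_1$ are at most $R-1/2$. Thus, for a suitable sign of $\phi_1$, we have $\|\phi_1-1\|\lesssim\delta\kappa$. Since $|\lambda_1-R|\lesssim\delta$, the eigenvalue equation gives
$$
(R-\Gamma_0)\phi_1=\Delta[\phi_1]+(R-\lambda_1)\phi_1
=\Delta[1]+(R-\lambda_1)1+O_{L^2}(\delta^2\kappa).
$$

Choose the sign of $\hat\phi_1$ so that $\langle\hat\phi_1,1\rangle\ge0$. For large $k_0$, this forces $\|\hat\phi_1+\phi_1\|\ge1/2$. Hence $\|\hat\phi_1-\phi_1\|\le5\min_\pm\|\hat\phi_1\pm\phi_1\|$. Let $\hat\theta_u$ be
$$
\frac{4k\,\langle(R-\Gamma_0)\hat\phi_1,\psi_u\rangle}{3\delta\kappa c_2c_3},
$$
clipped to $[1/2,1]$. The claim follows from $\langle1,\psi_u\rangle=0$, $\langle\psi_u^2,\psi_u\rangle=c_3/k$, and Bessel's inequality $\sum_u\langle f,\psi_u\rangle^2\le c_2\|f\|^2/k$. ∎

For large $k_0$, the law of a subject is well defined even when $z$ is inadmissible. Indeed, the $2\times2$ covariance matrix of its measurements is within $O(\delta)$ of the one for $z=0$, which is at least $I$. Inadmissible signs contribute $o(1)$ to the Bayes risk $k^{-1}\mathbb E|\hat\theta-\theta|^2$ as $k\to\infty$. So do the last three terms in Lemma S5.

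Consequently, if this Bayes risk is bounded below by a positive constant independent of $k_0$, for every $(M,P)$-algorithm, then choosing $k_0$ large gives
$$
\mathcal R(n,M,P)\gtrsim(\delta\kappa)^2.\tag{S16}
$$

We use the multivariate van Trees inequality (Gill and Levit, 1995). For our prior and a statistic with Fisher information $\mathcal I(\theta)$, it states that every estimator based on that statistic satisfies
$$
\mathbb E|\hat\theta-\theta|^2\ge\frac{k^2}{\mathbb E\operatorname{tr}\mathcal I(\theta)+kI_0}.\tag{S17}
$$
Thus (S16) holds whenever $\operatorname{tr}\mathcal I(\theta)\lesssim k$ uniformly in $\theta$.

### S3.3 The First Two Terms

In the plain family, the law of the measurements given the locations depends on at most one product $\theta_u\theta_v$, with a coefficient of size $O(\delta)$. The full data therefore have $\operatorname{tr}\mathcal I(\theta)\lesssim n\delta^2$. Take the smallest allowed $k\ge n^{1/(2a+1)}$. Then (S16) gives $\mathcal R\gtrsim n^{-2a/(2a+1)}$.

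Next take the smallest allowed $k\ge M$. The mutual information between $\theta$ and the final state, given the seed, is at most $M\log2$. The Gaussian maximum entropy inequality gives
$$
\frac1k\mathbb E|\hat\theta-\theta|^2\ge\frac1{2\pi e}\exp\Big(2h_0-\frac{2M\log2}{k}\Big)\gtrsim1.
$$
Hence $\mathcal R\gtrsim M^{-2a}$.

### S3.4 The Third Term

Take the smallest allowed $k$ with
$$
k^{2a+3}\ge nMP\log^7n.\tag{S18}
$$
It suffices to show that $\mathcal R\gtrsim k^{-2a-2b}$. If $k\ge\min(M,n^{1/(2a+1)})$, this follows from Section S3.3. Otherwise, (S18) and $a>1/2$ give
$$
k^2\le n\le k^{2a+2}.\tag{S19}
$$

Use the signed family. The cells of Theorem 2 are the regions $(Q_u\times Q_v)\cup(Q_v\times Q_u)$. Their probabilities do not depend on $(\theta,z)$ and are at most $2/k^2$, so we take $K=k^2/2$. The mark is $(s,t,y)$, with $y\in\mathbb R^2$. On diagonal cells its law is free of $(\theta,z)$, and (4) holds with $\mu_c=W_c=W^0_{c,z}=0$.

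For an off-diagonal cell, put $\vartheta=\theta_u\theta_v$, $z=z_{uv}$ and $\chi=\chi_{uv}+\chi_{vu}$. Then $|\nabla\vartheta|\le2$. Relative to the uniform law on the cell times Lebesgue measure, the mark has density
$$
q_z=(1+\kappa z\chi)\,\mathfrak n_\tau(y),\qquad \tau=\delta\vartheta(\kappa\chi^2-z\chi).
$$
Here $\mathfrak n_\tau$ is the centered normal density with covariance
$$
\Sigma(s,t)+\tau\begin{pmatrix}0&1\\1&0\end{pmatrix}.
$$
The matrix $\Sigma(s,t)$ is free of $(\theta,z)$ and satisfies $I\preceq\Sigma\preceq CI$. Write $\mathfrak n'_\tau$ for the derivative in $\tau$. The construction gives the cancellation
$$
\partial_\vartheta q_z=\delta(1+\kappa z\chi)(\kappa\chi^2-z\chi)\mathfrak n'_\tau
=-z\,\delta\chi(1-\kappa^2\chi^2)\,\mathfrak n'_\tau.\tag{S20}
$$

Let $\ell=\mathfrak n'_0/\mathfrak n_0$, so that $|\ell|\lesssim1+|y|^2$. Let $E=\{|y|^2\le C_2\log k\}$, and let $\bar\ell(s,t)$ be the conditional mean of $\ell$ given $E$ under $\mathfrak n_0$. Define
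$$
\mu=\tfrac14\mathbf 1_E\,\mathfrak n_0,\qquad
W=-4\delta\chi(1-\kappa^2\chi^2)(\ell-\bar\ell)\mathbf 1_E.
$$
On $E$, we have $|\log(\mathfrak n_\tau/\mathfrak n_0)|\lesssim\delta\log k$. Hence $\mu\le q_z$ for large $k_0$. Also $\int W\mu=0$ and $|W|\lesssim\delta\log k$.

By (S20), the remainder in (4) is
$$
W_z^0q_z=-z\delta\chi(1-\kappa^2\chi^2)
\big\{(\mathfrak n'_\tau-\mathfrak n'_0)+\ell\,\mathbf 1_{E^c}\mathfrak n_0+\bar\ell\,\mathbf 1_E\mathfrak n_0\big\}.
$$
Each term in braces is $O(\delta)$ in the norm $(\int(\cdot)^2/\mathfrak n_\tau\,dy)^{1/2}$. For the first term, this follows from $|\tau|\le2\delta$ and the boundedness of the second derivative in this norm. For the other two, it follows from $\int\ell\,\mathfrak n_0=0$ and Gaussian tail bounds, once $C_2$ is large. Thus (4) holds with $\omega_1\lesssim\delta\log k$ and $\omega_0\lesssim\delta^2$.

Theorem 2, together with (S18) and (S19), now gives
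$$
\operatorname{tr}\mathcal I(\theta)\lesssim k^{-2a-2}\,nMP\log^7n+nk^{-4a}\le k+k^{2-2a}\le2k.
$$
By (S17), the normalized Bayes risk for the Poisson stream is bounded below by a constant. That stream contains fewer than $n$ observations with probability at most $e^{-n/4}$, and $n\ge k_0^2$. The same conclusion therefore holds for a stream of exactly $n$ subjects. By (S16),
$$
\mathcal R(n,M,P)\gtrsim k^{-2a-2b}\asymp(nMP\log^7n)^{-\frac{2(\alpha+\beta)}{2\alpha+3d}}.
$$
This completes the proof of Theorem 1. ∎
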